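\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\LD}{\operatorname{Ldim}}
\newcommand{\SOA}{\operatorname{SOA}}
\newcommand{\EW}{\operatorname{EW}}

\title{Optimal Multiclass Online Regret\\by Iterated Exponential Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, constructive proof of the theorem of Ashkezari and
Ben-David that a class of multiclass Littlestone dimension $d$, over any
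label space, can be learned online with regret $O(\min\{T,\sqrt{dT}\})$.
Our learner applies exponential weights repeatedly, at halving learning
rates, to copies of the Standard Optimal Algorithm trained on subsamples.
The analysis consists of two potential arguments and an induction. It uses
no minimax theorem, concentration inequality, or selection of chains.
It gives the explicit bound $17\sqrt{dT}$ and a small-loss refinement.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In agnostic multiclass online learning, a learner predicts $T$ labels one
at a time and is compared with the hypothesis of a class $\cH$ that does
best in hindsight. Daniely et al.~\cite{daniely} extended the Littlestone
dimension $d$ to this setting and proved that regret $\Omega(\sqrt{dT})$
is unavoidable when $T\ge d$. Hanneke et al.~\cite{multiclass} gave the
first upper bound in terms of $d$ that is valid for infinitely many labels,
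$O(\sqrt{dT\log(eT/d)})$, and asked whether the logarithm is needed.
Ashkezari and Ben-David~\cite{ab} recently showed that it is not.

Their proof is nonconstructive. It builds a fractional cover at each scale
and passes to a stochastic dual game by Sion's theorem and backward
induction. It then bounds the value of that game using martingale tail
bounds and a probabilistic selection of chains of experts. We prove the same
theorem by writing down a learner and analyzing it on a fixed sequence.

\begin{theorem}[Main result, informal]
Over every label space, an explicit learner built from the Standard Optimal
Algorithm and exponential weights has regret at most $17\sqrt{dT}$.
\end{theorem}

\paragraph{Related work.}
The Standard Optimal Algorithm (SOA) is due to
Littlestone~\cite{littlestone}. Ben-David et al.~\cite{bps} used copies of
it as experts for agnostic binary classification. Alon et al.~\cite{alon}
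reached the optimal binary rate by introducing fractional covers and
chaining over them. Filmus et al.~\cite{filmus} refined this to a
small-loss bound, again for binary labels.

Our experts run SOA on subsequences, as in~\cite{multiclass}. Such experts
approximate a hypothesis from one side only: one controls their
\emph{deficit}, the number of rounds on which the hypothesis is right and
the expert is wrong. We take two ideas from~\cite{ab}. The first is that
experts of small deficit have large prior mass. Our
Lemma~\ref{lem:subsample} is an exponential-moment form of their one-sided
fractional cover, in which one prior serves all scales. The second is the
identity ``regret plus disagreement equals twice the deficit,'' which they
use inside the dual game.

Organizing an online algorithm by scales is known as algorithmic
chaining~\cite{cl,gg,cggg}, and our recursion belongs to this tradition.
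Our weight update is a variant of the second-order corrections of
Cesa-Bianchi et al.~\cite{cms} and of Steinhardt and Liang~\cite{sl}, who
center the correction at a reference sequence. Keeping a negative term in
a regret bound to pay for another layer of aggregation is also a known
device; see Chen et al.~\cite{clw}. What we add is a quantity that
interpolates between deficit and regret and makes these ideas fit into a
single induction.

\section{Model and main result}
\label{sec:model}

Fix nonempty sets $\cX$ and $\cY$, a nonempty class
$\cH\subseteq\cY^{\cX}$, and a horizon $T\ge1$. We write
$[t]=\{1,\ldots,t\}$ and use natural logarithms. A \emph{learner} $A$ is a
deterministic rule that, on round $t$, maps the past examples
$(x_s,y_s)_{s<t}$ and the current instance $x_t$ to a finitely supported
probability distribution $A_t$ on $\cY$. It then sees $y_t$ and pays
$1-A_t(y_t)$. With $L_h=\sum_{t=1}^T\ind\{h(x_t)\ne y_t\}$, its regret is
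\[
 \Reg(A,T)=\sup_{(x_t,y_t)_{t\le T}}
 \left[\sum_{t=1}^T\bigl(1-A_t(y_t)\bigr)-\min_{h\in\cH}L_h\right].
\]
This is the model of~\cite{ab}. The supremum is over all sequences, so it
covers adaptive adversaries.

\begin{definition}[Littlestone dimension~\cite{littlestone,daniely}]
Consider a complete binary tree in which each internal node carries an
instance and its two outgoing edges carry two different labels. A class
$V\subseteq\cY^{\cX}$ \emph{shatters} the tree if the instance--label pairs
along each root-to-leaf path are consistent with some member of $V$.
For nonempty $V$, let $\LD(V)$ be the supremum of the depths of such
shattered trees, and put $\LD(\varnothing)=-1$.
\end{definition}

\begin{theorem}[Main result: optimal regret with explicit constants]
\label{thm:main}
Let $d=\LD(\cH)<\infty$ and $T\ge1$. For each
$\eta\in\{\frac18,\frac1{16},\frac1{32},\ldots\}$ there is a learner $A$
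such that, for every sequence and every $h\in\cH$,
\begin{equation}
 \sum_{t=1}^T\bigl(1-A_t(y_t)\bigr)-L_h\le5\eta L_h+\frac{12d}{\eta}.
 \label{eq:tradeoff}
\end{equation}
Moreover, there is a learner $A$ with
\begin{equation}
 \Reg(A,T)\le\min\{T,\,17\sqrt{dT}\}.
 \label{eq:main}
\end{equation}
\end{theorem}

Inequality~\eqref{eq:main} gives the main theorem of~\cite{ab} with
constant $17$. By the lower bounds of~\cite{daniely}, it is optimal up to
a constant factor. All expectations in its proof are finite sums, so no
question of measurability arises.

\section{Preliminaries: SOA and penalized regret}
\label{sec:preliminaries}

\subsection{SOA on a subsample}
For $V\subseteq\cH$, write $V_{x,y}=\{f\in V:f(x)=y\}$. Let $\SOA(V,x)$ be
a label $y$ maximizing $\LD(V_{x,y})\in\{-1,\ldots,d\}$, with ties broken
in a fixed way. We need one classical fact about this rule.

\begin{lemma}[Rank drop~\cite{littlestone,daniely}]
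\label{lem:rank}
For nonempty $V\subseteq\cH$, every label $y\ne\SOA(V,x)$ has
$\LD(V_{x,y})<\LD(V)$.
\end{lemma}
\begin{proof}
Otherwise the restrictions of $V$ to $y$ and to $\SOA(V,x)$ both shatter
trees of depth $\LD(V)$. Joining the two trees at a root carrying $x$ shows
that $V$ shatters a deeper tree, which is impossible.
\end{proof}

For each $I\subseteq[T]$, let $S^I$ be the learner that on round $t$ puts
all its mass on $\SOA(V_t^I,x_t)$, where
\[
 V_t^I=\{f\in\cH:f(x_s)=y_s\text{ for all }s\in I\cap[t-1]\}.
\]

\subsection{New component: penalized regret}
From now on, fix a sequence $(x_t,y_t)_{t\le T}$ and a hypothesis
$h\in\cH$. They are fixed only for the analysis, and none of the rules we
define depends on this choice. Define the reward vectors $c\in\{0,1\}^T$
of $h$ and $r(A)\in[0,1]^T$ of a learner $A$, and the deficit of $A$, by
\[
 c_t=\ind\{h(x_t)=y_t\},\qquad r_t(A)=A_t(y_t),\qquad
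 F(A)=\sum_{t=1}^Tc_t\bigl(1-r_t(A)\bigr).
\]
We write $\|\cdot\|$ for the $\ell_1$ norm.

\begin{definition}[Penalized regret]
For $0\le\lambda\le1$, let
\[
 R_\lambda(A)=\sum_{t=1}^T\bigl(c_t-r_t(A)\bigr)+\lambda\,\|c-r(A)\|.
\]
\end{definition}

This quantity is convex in $r(A)$ and nondecreasing in $\lambda$.
At one end, $R_0(A)$ is the left-hand side of~\eqref{eq:tradeoff}.
At the other, checking the cases $c_t=0$ and $c_t=1$ gives
\begin{equation}
 R_1(A)=2F(A).
 \label{eq:endpoint}
\end{equation}

\section{Proof overview}
\label{sec:overview}

SOA controls $R_1$, and we want to control $R_0$. We get from one to the
other by repeatedly halving $\lambda$.

\paragraph{Step 1: subsampling.}
Put each round into $I$ independently with probability $\eps$.
Section~\ref{sec:subsample} shows that $-\log\EE_Ie^{-\theta F(S^I)}$ is at
most of order $\eps L_h+d\log(\theta/\eps)$.

\paragraph{Step 2: halving the penalty.}
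Section~\ref{sec:weights} aggregates a family of learners by exponential
weights at rate $\lambda$, penalizing deviations from a reference vector
$g$. This turns bounds on $R_{2\lambda}$ for the family into a bound on
$R_\lambda$ for the aggregate, with an additional error $3\lambda\|c-g\|$.

\paragraph{Step 3: iteration.}
Section~\ref{sec:iteration} aggregates once for each reference $g=r(S^J)$,
which produces a new family indexed by subsets $J$. Mixing in a little of
$S^J$ converts the two-sided error $\|c-g\|$ into the deficit $F(S^J)$, so
the step can be repeated. Level $\lambda$ costs about
$\lambda^{-1}(\eps L_h+d\log(\lambda^2/\eps))$. We stop at $\lambda=\eta$
and take $\eps$ of order $\eta^2$. The total cost is then dominated by the
last level, where the logarithm is a constant.

\section{The deficit of a random subsample}
\label{sec:subsample}

Let $\pi$ be the law of a random set $I\subseteq[T]$ that contains each
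round independently with probability $\eps$. We write $\EE_I$ for the
average under $\pi$.

\begin{lemma}[Subsampling]
\label{lem:subsample}
If $0<2\eps\le\theta\le1/2$, then
\[
 \EE_I\,e^{-\theta F(S^I)}\ge(1-\eps)^{L_h}
 \left(\frac{\eps}{2\theta}\right)^d.
\]
\end{lemma}
\begin{proof}
Put $\gamma=2\theta/\eps\ge1$. Let $F_t$ be the deficit of $S^I$ in the
first $t$ rounds, and set
\[
 X_t=\ind\{h\in V^I_{t+1}\}\;\gamma^{\,d-\LD(V^I_{t+1})}\,e^{-\theta F_t},
 \qquad 0\le t\le T.
\]
Then $X_0=1$ and $X_T\le\gamma^de^{-\theta F(S^I)}$. Condition on
$I\cap[t-1]$, which determines $X_{t-1}$ and the prediction of $S^I$ on
round $t$. If $h\notin V_t^I$, then $X_t=X_{t-1}=0$. Otherwise there are
three cases.
\begin{itemize}
\item \emph{$h$ is wrong.} With probability $1-\eps$ we have $t\notin I$,
and then $X_t=X_{t-1}$. So the conditional mean of $X_t$ is at least
$(1-\eps)X_{t-1}$.
\item \emph{$h$ and $S^I$ are both right.} The version space keeps $h$ and
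its dimension does not grow, so $X_t\ge X_{t-1}$.
\item \emph{$h$ is right and $S^I$ is wrong.} The version space keeps $h$,
and by Lemma~\ref{lem:rank} its dimension drops if $t\in I$. The
conditional mean of $X_t$ is thus at least
$e^{-\theta}(1-\eps+\eps\gamma)X_{t-1}$. This is at least $X_{t-1}$,
because $1-\eps+\eps\gamma\ge1+\frac32\theta\ge1+\theta+\theta^2\ge e^\theta$.
\end{itemize}
Since $h$ is wrong on $L_h$ rounds, $\EE_IX_T\ge(1-\eps)^{L_h}$, and the
lemma follows.
\end{proof}

\section{Exponential weights around an anchor}
\label{sec:weights}

An \emph{anchor} $g$ is a rule that computes a number $g_t\in[0,1]$ from
$(x_s,y_s)_{s\le t}$ for each $t$. We will use two kinds: the reward vector
of a learner, and the all-ones vector $\mathbf 1$.

Given learners $(A^I)_{I\subseteq[T]}$, an anchor $g$, and $\lambda>0$,
put $u_t^I=r_t(A^I)-g_t$ and
\[
 w_t(I)=\pi(I)\exp\Bigl(\sum_{s<t}\bigl(\lambda u_s^I-2\lambda^2|u_s^I|\bigr)\Bigr),
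 \qquad W_t=\sum_Iw_t(I).
\]
Let $\EW_\lambda\bigl((A^I)_I,g\bigr)$ be the learner that predicts
$\sum_Iw_t(I)A^I_t/W_t$ on round $t$. Its weights use only past examples,
and its predictions are finitely supported.

\begin{lemma}[Halving the penalty]
\label{lem:weights}
If $0<\lambda\le1/8$, then $B=\EW_\lambda\bigl((A^I)_I,g\bigr)$ satisfies
\[
 R_\lambda(B)\le-\frac1\lambda\log\EE_I\,e^{-\lambda R_{2\lambda}(A^I)}
 +3\lambda\|c-g\|.
\]
\end{lemma}
\begin{proof}
For $|u|\le1$, the number $a=\lambda u-2\lambda^2|u|$ has
$|a|\le\frac54\lambda|u|\le\frac16$. Taylor's theorem and
$e^{1/6}\le\frac65$ give
\[
 e^a\le1+a+\tfrac35a^2\le1+\lambda u-\lambda^2|u|.
\]
The right-hand side is concave in $u$, and the average of $u_t^I$ under the
weights $w_t(I)/W_t$ is $r_t(B)-g_t$. Hence
\[
 \frac{W_{t+1}}{W_t}\le1+\lambda\bigl(r_t(B)-g_t\bigr)-\lambda^2|r_t(B)-g_t|.
\]
Write $\sigma=\sum_t(c_t-g_t)$ and $\delta=\|c-g\|$. Using $W_1=1$,
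$\log(1+x)\le x$, and $\|r(B)-g\|\ge\|c-r(B)\|-\delta$, we obtain
\[
 \log W_{T+1}
 \le\lambda\sum_t\bigl(r_t(B)-g_t\bigr)-\lambda^2\|r(B)-g\|
 \le\lambda\sigma+\lambda^2\delta-\lambda R_\lambda(B).
\]
In the other direction, $\|r(A^I)-g\|\le\|c-r(A^I)\|+\delta$ gives
\begin{align*}
 \log W_{T+1}
 &=\log\EE_I\exp\Bigl(\lambda\sum_t\bigl(r_t(A^I)-g_t\bigr)
   -2\lambda^2\|r(A^I)-g\|\Bigr)\\
 &\ge\lambda\sigma-2\lambda^2\delta
   +\log\EE_I\,e^{-\lambda R_{2\lambda}(A^I)}.
\end{align*}
Compare the two bounds and divide by $\lambda$.
\end{proof}

\section{Iterating and completing the bound}
\label{sec:iteration}

Start from the family $A^{1/4,J}=S^J$, $J\subseteq[T]$. For
$\lambda=\frac18,\frac1{16},\ldots$ in turn, define, for every anchor $g$
and every $J\subseteq[T]$,
\begin{equation}
 B^{\lambda,g}=\EW_\lambda\bigl((A^{2\lambda,I})_I,\,g\bigr),
 \qquad
 A^{\lambda,J}=\frac{B^{\lambda,\,r(S^J)}+4\lambda\,S^J}{1+4\lambda}.
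 \label{eq:recursion}
\end{equation}
The second formula mixes the two predicted distributions on each round.
To record the accumulated cost, set
\[
 K_{1/4}=0,\qquad
 K_\lambda=K_{2\lambda}-\frac1\lambda\log\EE_I\,e^{-16\lambda^2F(S^I)}.
\]
Deficits are nonnegative, so $K_\lambda\ge0$.

\begin{lemma}[Induction on the penalty]
\label{lem:induction}
For every $J\subseteq[T]$ and every anchor $g$,
\begin{align}
 R_\lambda(A^{\lambda,J})&\le K_\lambda+8\lambda F(S^J),
 &&\lambda=\tfrac14,\tfrac18,\ldots,\label{eq:A}\\
 R_\lambda(B^{\lambda,g})&\le K_\lambda+3\lambda\|c-g\|,
 &&\lambda=\tfrac18,\tfrac1{16},\ldots.\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
At $\lambda=1/4$, inequality~\eqref{eq:A} holds because
$R_{1/4}(S^J)\le R_1(S^J)=2F(S^J)$. Now let $\lambda\le1/8$ and
assume~\eqref{eq:A} at $2\lambda$, that is,
$R_{2\lambda}(A^{2\lambda,I})\le K_{2\lambda}+16\lambda F(S^I)$ for all $I$.
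Inserting this into Lemma~\ref{lem:weights} gives~\eqref{eq:B} at
$\lambda$. By convexity, \eqref{eq:B}, and~\eqref{eq:endpoint},
\begin{align*}
 (1+4\lambda)\,R_\lambda(A^{\lambda,J})
 &\le K_\lambda+3\lambda\|c-r(S^J)\|+4\lambda R_\lambda(S^J)\\
 &=K_\lambda+4\lambda R_{\lambda+3/4}(S^J)\\
 &\le K_\lambda+4\lambda R_1(S^J)=K_\lambda+8\lambda F(S^J).
\end{align*}
The last expression is nonnegative, so~\eqref{eq:A} follows at $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps=\eta^2/2$ and $A=B^{\eta,\mathbf 1}$. This learner is determined
by $\cH$, $T$, and $\eta$. Since $\|c-\mathbf 1\|=L_h$,
inequality~\eqref{eq:B} gives
\[
 R_0(A)\le R_\eta(A)\le K_\eta+3\eta L_h.
\]
The cost $K_\eta$ has one term for each $\lambda=2^j\eta\le1/8$ with
$j\ge0$. For that term, apply Lemma~\ref{lem:subsample} with
$\theta=16\lambda^2\in[2\eps,\frac14]$. As $2\theta/\eps=4^{j+3}$ and
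$-\log(1-\eps)\le2\eps=\eta^2$, we get
\[
 K_\eta\le\sum_{j=0}^\infty\frac{\eta^2L_h+(j+3)\,d\log4}{2^j\eta}
 =2\eta L_h+\frac{8d\log4}{\eta}
 \le2\eta L_h+\frac{12d}{\eta}.
\]
The sequence and $h$ were arbitrary, so this proves~\eqref{eq:tradeoff}.

We turn to~\eqref{eq:main}. Every learner has regret at most $T$, which
suffices when $T<64d$. If $d=0$, then $\cH$ has only one member, and
following it gives regret zero. In the remaining case
$0<\sqrt{d/T}\le1/8$, so some admissible $\eta$ equals $\xi\sqrt{d/T}$ with
$1\le\xi<2$. Since $L_h\le T$, inequality~\eqref{eq:tradeoff} yields
\[
 \Reg(A,T)\le\left(5\xi+\frac{12}{\xi}\right)\sqrt{dT}\le17\sqrt{dT}.
 \qedhere
\]
\end{proof}

\begin{remark}[Small losses]
Suppose $d\ge1$ and a bound $k\ge\min_hL_h$ is known in advance. If
$k\ge64d$, tune $\eta$ as above with $k$ in place of $T$, and otherwise
take $\eta=1/8$. Then~\eqref{eq:tradeoff} bounds the regret by
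$17\sqrt{dk}+96d$. This extends the binary upper bound $O(\sqrt{dk}+d)$
of~\cite{filmus} to arbitrary label spaces.
\end{remark}

\section*{AI disclosure}
The proof and the text of this paper were produced by Claude, an AI model,
which was given~\cite{ab} and asked for a simpler proof of its main theorem.

\begin{thebibliography}{CGGG17}

\bibitem[AB26]{ab}
S.~Ashkezari and S.~Ben-David.
Optimal multiclass online regret with arbitrary label spaces.
arXiv:2610.32339, 2026.

\bibitem[ABD+21]{alon}
N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev.
Adversarial laws of large numbers and optimal regret in online
classification. In \emph{STOC}, 2021. arXiv:2101.09054.

\bibitem[BPS09]{bps}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[CGGG17]{cggg}
N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz.
Algorithmic chaining and the role of partial feedback in online
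nonparametric learning. In \emph{COLT}, 2017. arXiv:1702.08211.

\bibitem[CL99]{cl}
N.~Cesa-Bianchi and G.~Lugosi.
On prediction of individual sequences.
\emph{Annals of Statistics}, 27(6), 1999.

\bibitem[CLW21]{clw}
L.~Chen, H.~Luo, and C.-Y.~Wei.
Impossible tuning made possible: A new expert algorithm and its
applications. In \emph{COLT}, 2021. arXiv:2102.01046.

\bibitem[CMS07]{cms}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66, 2007. arXiv:math/0602629.

\bibitem[DSBS15]{daniely}
A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz.
Multiclass learnability and the ERM principle.
\emph{Journal of Machine Learning Research}, 16, 2015. arXiv:1308.2893.

\bibitem[FHMM23]{filmus}
Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran.
Optimal prediction using expert advice and randomized Littlestone
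dimension. In \emph{COLT}, 2023. arXiv:2302.13849.

\bibitem[GG15]{gg}
P.~Gaillard and S.~Gerchinovitz.
A chaining algorithm for online nonparametric regression.
In \emph{COLT}, 2015. arXiv:1502.07697.

\bibitem[HMR+23]{multiclass}
S.~Hanneke, S.~Moran, V.~Raman, U.~Subedi, and A.~Tewari.
Multiclass online learning and uniform convergence.
In \emph{COLT}, 2023. arXiv:2303.17716.

\bibitem[Lit88]{littlestone}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold
algorithm. \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem[SL14]{sl}
J.~Steinhardt and P.~Liang.
Adaptivity and optimism: An improved exponentiated gradient algorithm.
In \emph{ICML}, pages 1593--1601, 2014.

\end{thebibliography}

\end{document}
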